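# A Sharp Threshold for Hastings–Metropolis Chains that Propose from their Own Histogram

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We run $N$ Hastings–Metropolis chains in parallel, all using as proposal the histogram of their current positions, and discard none of them. The target is a positive, non-constant Lipschitz density on $[0,1]^s$, and the number $h^{-s}$ of classes lies between $N^\gamma$ and $N^{1-\gamma}$ for some $\gamma>0$. We prove that, after burn-in, the whole population is asymptotically an i.i.d. sample from the target, in total variation, if and only if $Nh^{2s}\to\infty$. We give the distance throughout the transition and the leading term of the bias of one chain. If the chains start i.i.d. from any other fixed density that dominates a multiple of the target, the burn-in is $\log_2\log N+O(1)$ iterations.

*Key words:* adaptive algorithm, Hastings–Metropolis algorithm, histogram, interacting chains, propagation of chaos

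## 1. Introduction

Markov chain Monte Carlo methods sample a density $f$ by running a chain that leaves it invariant. In the independence version of the Hastings–Metropolis algorithm (Hastings, 1970), candidates come from a fixed density $q$, and a bound $q\ge af$ yields convergence at rate $(1-a)^n$ (Mengersen & Tweedie, 1996; Holden, 1998). Chauveau & Vandekerkhove (2002) increase $a$ by taking for $q$ the histogram of parallel chains. A chain that has contributed to a histogram is no longer independent of it, so they throw every such chain away. They close by asking how these chains could be recycled, and suggest that the dependence might be forgotten asymptotically.

We ask how fine the histogram may be if nothing at all is done about this dependence. Cut $\Omega=[0,1]^s$ into $K=h^{-s}$ cubes $B_1,\dots,B_K$ of side $h$. Let $X_n=(X_n^1,\dots,X_n^N)$ be the population at time $n$, and let $H_n(j)$ be the number of chains in $B_j$. One iteration is the following.

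(1) Let $q_n$ be the density proportional to $\max\{H_n(j),1\}$ on each $B_j$.

(2) Draw candidates $y^1,\dots,y^N$ independently from $q_n$.

(3) Independently for each $i$, move chain $i$ to $y^i$ with probability $\min\left\{1,\dfrac{f(y^i)q_n(X_n^i)}{f(X_n^i)q_n(y^i)}\right\}$.

Interacting chains can be made to preserve $f^{\otimes N}$ exactly by updating them one at a time or by blocks (Warnes, 2001; Sprungk *et al.*, 2023; Chok *et al.*, 2025). Simultaneous updates are in general biased, as the counterexamples of Sprungk *et al.* show. The closest work to ours is Clarté *et al.* (2022). They study simultaneous updates with a kernel estimate in place of the histogram, and prove that a fixed number of chains become independent as $N\to\infty$, with Wasserstein bounds. For other nonlinear chains, Vuckovic (2022, 2026) obtains propagation of chaos uniformly in time. For mean field diffusions, the sharp entropy bound of Lacker (2023) for $k$ particles out of $N$ is of order $(k/N)^2$, which does not vanish at $k=N$. To our knowledge, no earlier result determines for which bandwidths the whole population is an i.i.d. sample from the target.

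Assume that $f$ is positive, Lipschitz and non-constant, and that $N^\gamma\le K\le N^{1-\gamma}$. We prove that, at all times after burn-in,

$$\|\mathcal L(X_n)-f^{\otimes N}\|_{TV}=2\Phi\left(\frac12\sqrt{\frac{v_N}{Nh^{2s}}}\right)-1+o(1),$$

where $\Phi$ is the standard normal distribution function and $v_N$ is explicit, bounded, and bounded away from zero. The threshold is thus at about $\sqrt N$ classes, in every dimension. The quantity $Nh^{2s}$ also occurs in condition (16) of Chauveau & Vandekerkhove, where it comes from a deviation inequality for independent chains.

At the threshold the chains are still asymptotically independent. What fails is their common law: each chain counts itself in the histogram, and so leaves its class slightly too easily.

Section 2 shows that the histogram approaches $f$ at a doubly exponential rate. Section 3 contains the main estimate, on the influence of one chain upon all the others. Section 4 deduces the law of one chain given the others, and section 5 proves the main theorem. Section 6 discusses the choice of $h$ and an example.

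## 2. The algorithm without discarding

Throughout, $f$ is a fixed Lipschitz density on $\Omega$, and for some fixed $\gamma\in(0,1/2)$,

$$0<\alpha\le f\le A,\qquad N^\gamma\le K\le N^{1-\gamma}.\tag{1}$$

We identify densities with measures and write $\pi_j=f(B_j)$. Set

$$m=Nh^s,\qquad \delta=m^{-1/2}\log N,\qquad \varepsilon=(h+\delta)\log N,$$

so that $\varepsilon\le N^{-c}$. The constants $c,C>0$ do not depend on $N$ and may change from line to line, and $N$ is always large enough. A quantity is *negligible* if it is $O(N^{-p})$ for every $p$.

With $r=q/f$, the independence sampler has the $f$-reversible kernel

$$P(x,dy)=\min\{r(x),r(y)\}f(dy)+\lambda(x)\delta_x(dy),\tag{2}$$

where $\lambda(x)$ is the rejection probability. For $H\in\mathbb R^K$, let $r_H=H(j)/(mf)$ on $B_j$. Then $q_n/f=r_{H_n}$ when no class is empty. We call $H$ *regular* if $\sup|r_H-1|\le\varepsilon$.

**Proposition 1**

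*Assume (1), and fix an integer $k$. There is a constant $C$ such that the following hold.*

*(i) For any initial law and any $n\ge C\log N$, the vectors $H_{n-k},\dots,H_n$ are all regular with probability $1-O(N^{-2})$.*

*(ii) If the chains start i.i.d. from a fixed density $p^0\ge a_0f$, with $a_0>0$, the same is true for any $n\ge\log_2\log N+C$.*

*(iii) If moreover $p^0\ne f$, then $\|\mathcal L(X_n)-f^{\otimes N}\|_{TV}\to1$ uniformly in $n\le\log_2\log N-C$.*

*Proof.* Put $u_j=H(j)/(N\pi_j)$, $D=1-\min_j u_j$, $M=\max_j u_j$ and $\zeta=h+\delta$. Primes denote values at the next iteration. Let $U$ equal $u_j$ with probability $\pi_j$, so that $\mathbb EU=1$.

Suppose that no class is empty. Then $r=u_j(1+O(h))$ on $B_j$, and by (2) the conditional mean of $u_j'$ is

$$\bar u_j=(1+O(h))\,\mathbb E[U\min(U,u_j)]+u_j\{1-\mathbb E\min(U,u_j)+O(h)\}.$$

The new counts are sums of independent indicators. By Bernstein's inequality, $|u_j'-\bar u_j|\le\delta\sqrt{1+\bar u_j}$ for all $j$, outside an event of negligible probability.

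If $u_j\le2$, then $\bar u_j=\psi(u_j)+O(h)$, where

$$\psi(t)=t+\mathbb E[(U-t)\min(U,t)]=\mathbb E[U^2-(U-t)_+^2].$$

This function is non-decreasing, and $\psi(1-D)=1-D^2$. If $u_j>2$, then $\bar u_j\ge1-Ch$, because $U\min(U,2)\ge2U-1$. Finally, $\mathbb E[(M-U)(U-1+D)]\ge0$ gives $\mathbb EU^2\le1+(M-1)D$. Hence

$$D'=D^2+O(\zeta),\qquad M'\le1+CM(D+\zeta).\tag{3}$$

Suppose that initially $D\le1-c$. After $O(1)$ steps $D\le1/4$, and thereafter $2D'\le\max\{(2D)^2,C\zeta\}$. So $D\le C\zeta$ after $\log_2\log N+O(1)$ steps. Since $M\le K/\alpha$ and $\zeta\le N^{-c}$, a further $O(1)$ steps give $M\le1+C\zeta$. The counts are then regular. By (3) they remain so for $N$ steps, up to a negligible probability. In case (ii), $D_0\le1-a_0/2$ up to a negligible probability. This proves (ii) for $n\le N$, and larger $n$ are covered by (i).

For (i), the Markov property shows that it suffices to reach $D\le1-c$ in $O(\log N)$ steps from any configuration. In any configuration, $r=(1+o(1))\max\{H(j),1\}/(N\pi_j)$ on $B_j$. At least $7N/8$ chains lie in classes with $u_l\ge1/8$. Their mean number of accepted moves into $B_j$ is at least

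$$(7/8-o(1))\min\{\max(H(j),1),\,N\pi_j/8\}.$$

If $u_j\le1/8$, each chain in $B_j$ also rejects with probability at least $7/8-o(1)$. The conditional mean of $H'(j)$ is therefore at least $\min\{\frac32H(j)+\frac15,\,N\pi_j/10\}$. Since $1-e^{-1/2}\ge1/3$,

$$\mathbb E e^{-H_{n+1}(j)/2}\le e^{-1/15}\,\mathbb Ee^{-H_n(j)/2}+e^{-cm}.$$

After $O(\log N)$ steps, all counts thus exceed $200\log N$ with probability $1-O(N^{-3})$. From then on, Chernoff's bound gives $H'(j)\ge\min\{1.2H(j),\,0.08N\pi_j\}$ with failure probability at most $N^{-4}$ per class and step. So $D\le0.92$ after $O(\log N)$ more steps.

For (iii), we have $2D_0\ge\sum_j|H_0(j)/N-\pi_j|$, and this sum tends in probability to $\int|p^0-f|>0$. By (3), $D'\ge D^2/2$ as long as $D^2\ge C\zeta$. Hence, with probability tending to one, $D_n\ge2(D_0/2)^{2^n}\ge\sqrt\zeta$ for all $n\le\log_2\log N-C$. Under $f^{\otimes N}$, however, $D\le\delta$ with probability tending to one. ∎

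## 3. The influence of one chain through the histogram

### 3.1. A truncated algorithm

Let $\Pi(x,\cdot)=f$. For $H\in\mathbb R^K$ with sum $N$, let $P_H$ be the kernel (2) with $r=r_H$ if $H$ is regular, and let $P_H=\Pi$ otherwise. The *truncated algorithm* moves the chains independently with $P_{H_t}$ at time $t$. We can write

$$P_H=(1-\varepsilon)\Pi+\varepsilon R_H,$$

where $R_H$ is an $f$-reversible Markov kernel. As in the splitting of Nummelin (1978), each move is then decided by an independent coin. With probability $1-\varepsilon$ it is a *refreshment*, that is, a new draw from $f$.

Fix an integer $\ell$ with $\varepsilon^\ell\le N^{-5}$, and put $k=3\ell+1$. Let $\sigma_i$ be the first time $t\ge1$ at which $X_t^i$ results from a refreshment. With probability $1-O(N^{-2})$,

$$\max_i\sigma_i\le\ell,\qquad \#\{i:\sigma_i=1\}\ge2N/3.\tag{4}$$

In sections 3 and 4 we run the truncated algorithm for $k$ steps from a fixed configuration, conditionally on values $(\sigma_i)$ satisfying (4). All estimates are uniform in this configuration and these values. We write $Y=X_k$.

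Consider functions of the form $\varphi=\varphi_j\circ f$ on $B_j$, where $\varphi_j$ has bounded variation on the interval $f(B_j)$. Let $|\varphi|_j$ be the sum of $\sup|\varphi_j|$ and the variation of $\varphi_j$. This norm is submultiplicative. Put

$$\|\varphi\|_1=K^{-1}\sum_j|\varphi|_j,\qquad \|\varphi\|_\infty=\max_j|\varphi|_j.$$

For regular $H$, the functions $\lambda(x)$ and $\min\{r(x),r(y)\}-1$ are bounded by $\varepsilon$ and are monotone in $f(x)$ on each class. So $|(P_H-\Pi)\varphi|_j\le C\varepsilon(|\varphi|_j+\|\varphi\|_1)$. Thus, for every $H$ and in either norm,

$$\|(P_H-\Pi)\varphi\|\le C\varepsilon\|\varphi\|,\qquad \|P_H\varphi\|\le C\|\varphi\|.\tag{5}$$

For a signed measure $\nu$, let $\Delta(\nu)=K\sup|\nu(B_j\cap f^{-1}(T))|$, the supremum being over all classes and all intervals $T$. Integration by parts gives

$$|\nu(\varphi)|\le\Delta(\nu)\|\varphi\|_1.\tag{6}$$

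**Lemma 1**

*For a fixed set $I$ of chains, let $\nu_t^I=N^{-1}\sum_{i\in I}(\delta_{X_t^i}-f)$. There is a constant $C_1$, independent of $I$, such that $\Delta(\nu_t^I)\le C_1\delta$ for $2\ell\le t\le k$, outside an event of negligible probability.*

*Proof.* Let $t\ge\ell$ and $\Delta_t=\Delta(\nu_t^I)$. Given the past, $\nu_{t+1}^I$ has mean $\nu_t^I(P_{H_t}-\Pi)$. By (5) and (6), this mean has discrepancy at most $C\varepsilon\Delta_t$. In particular, the mean number of chains of $I$ landing in $B_j$ is at most $V=Cm(1+\varepsilon\Delta_t)$.

Cut the line into $O(N)$ intervals, each of which is either a point or receives on average at most one of the values $f(X_{t+1}^i)$ of these chains. Any interval lies between two unions of consecutive pieces whose means differ by at most 2. Apply Bernstein's inequality to these $O(N^2)$ unions in every class. Up to a negligible probability, all counts are within $C\sqrt V\log N$ of their means. Hence $\Delta_{t+1}\le C\varepsilon\Delta_t+C\delta$. Since $\Delta_\ell\le K$, the result follows. ∎

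### 3.2. The main estimate

We now single out chain 1, as in the cavity method of statistical physics. Let $H_t^-$ be the counts of the other chains, and call

$$(H_1^-,\dots,H_{k-1}^-;\ Y^2,\dots,Y^N)$$

the *data*. Put $I_t=\{i\ge2:\sigma_i\le t\}$. The data are *good* if

$$\sup|r_{H_t^-}-1|\le\varepsilon/2\quad(2\ell\le t<k),\qquad \Delta(\nu_k^{I_t})\le C_1\delta\quad(1\le t<k).$$

By lemma 1, this fails with negligible probability.

Let $z=(z_t)$ be a deterministic sequence of probability vectors in $\mathbb R^K$. Let $\mathbb P_z$ be the law of chains $2,\dots,N$ when the kernels at time $t$ are built from $H_t^-+z_t$. For a fixed array $G$ of counts, the *frozen* system uses $G_t+z_t$ instead, with $G_0=H_0^-$. The two laws, coins included, agree on the event $\{H^-=G\}$. In the frozen system the chains are independent, and each ends with law $f$. Under $\mathbb P_z$, the data therefore have density

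$$L_z(G,y)=\mathbb P^{\rm frozen}(H^-=G\mid Y^i=y_i,\ i\ge2)\tag{7}$$

with respect to the product of counting measure and $f^{\otimes(N-1)}$.

Let $e_j$ be the $j$th unit vector, and write $e(x)=e_j$ for $x\in B_j$. Chain 1 sees the others only through $H^-$. Consequently, the joint law of its path $(x_t)$ and the data is

$$\prod_{t=0}^{k-1}S_t(x_t,dx_{t+1})\;L_z(G,y),\qquad z_t=e(x_t),\tag{8}$$

where $S_t(x,\cdot)=P_{G_t+e(x)}(x,\cdot)$ for $t\ge\sigma_1$. For earlier $t$, the kernel $P$ is replaced by $R$ or $\Pi$.

Shifting one count by a unit changes a multinomial likelihood by a relative amount of order $m^{-1/2}$. The next result says that the effect of chain 1 on the data is, up to logarithms, at most the square of this.

**Proposition 2**

*Let $z,z'$ be sequences of unit vectors that agree up to time $2\ell$. On good data,*

$$|L_z-L_{z'}|\le C\delta^2L_{z'}+\eta_{z,z'},$$

*where $\eta_{z,z'}\ge0$ has negligible integral, uniformly in $z,z'$.*

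*Proof.* Since $k$ is fixed, it suffices to change one time $\tau>2\ell$. Take $z_\tau=(1-\theta)e_j+\theta e_{j'}$, with $0\le\theta\le1$. Fix good data $(G,y)$ and write $P_t=P_{G_t+z_t}$. Only $P_\tau$ depends on $\theta$, and $G_\tau+z_\tau$ stays regular. The kernel, and hence $L$, is Lipschitz in $\theta$. A dot denotes the right derivative.

*Step 1: the derivative of the kernel.* We have $|\dot r|\le Cm^{-1}\mathbb I_{B_j\cup B_{j'}}$ and $f(|\dot r|)\le2/N$. The derivative of $\min\{r(x),r(y)\}$ is $\dot r(x)$, $\dot r(y)$ or their minimum, according as $r(x)$ is less than, greater than or equal to $r(y)$. On each class, $r$ and $\dot r$ are monotone functions of $f$. Let

$$\chi=C(m^{-1}\mathbb I_{B_j\cup B_{j'}}+N^{-1}).$$

It follows that $\dot P_\tau(x,\cdot)$ has total variation at most $\chi(x)$, and that

$$\|\chi\|_1\le C/N,\qquad \|\dot P_\tau\varphi\|_1\le C\|\varphi\|_\infty/N.\tag{9}$$

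Also $f(\dot P_\tau\varphi)=0$, since $P_\tau$ preserves $f$ for every $\theta$.

*Step 2: the score.* For $\omega\in\{1,\dots,K\}^{k-1}$, let $p_i(\omega)$ be the frozen probability, given $Y^i=y_i$, that the sequence $\omega^i$ of classes visited by chain $i$ at times $1,\dots,k-1$ equals $\omega$. By reversibility, this chain read backwards from $y_i$ has kernels $P_{k-1},\dots,P_{\sigma_i}$. Its path before $\sigma_i$ is independent of the rest.

Thus $p_i(\omega)$ is the product of a factor free of $\theta$ and a factor at least $(\alpha/2K)^k$. This gives $|\dot p_i|\le N^Cp_i$. By (5), (6), (9) and goodness,

$$\sum_{i\ge2}\sum_\omega|\dot p_i(\omega)|\le\sum_{i\ge2}(P_{k-1}\cdots P_{\tau+1}\chi)(y_i)\le C.\tag{10}$$

The density (7) is a finite sum of products of the $p_i$. Differentiation gives Fisher's identity

$$\dot L=L\;\mathbb E_z\Big[\sum_{i\ge2}\frac{\dot p_i(\omega^i)}{p_i(\omega^i)}\ \Big|\ \text{data}\Big].\tag{11}$$

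*Step 3: averaging over the free chains.* Call a chain $i\ge2$ *free* if all its $k$ moves are refreshments. Its successive positions are then i.i.d. with law $f$. The mean number $N_0$ of free chains is at least $N/2$. Under $\mathbb P_z$, the number $F_t(l)$ of free chains in $B_l$ at time $t$ is binomial with mean $N_0\pi_l$. Put $\xi_t(l)=F_t(l)/(N_0\pi_l)-1$. The event $\mathcal E=\{\max_{t,l}|\xi_t(l)|>\delta\}$ has negligible $\mathbb P_z$-probability.

Fix $i$. Condition on the data, on which chains other than $i$ are free, and on the class sequences of the non-free chains other than $i$. This determines the counts $M_t^i$ of the group formed by chain $i$ and the free chains. The multinomial probability of $M_t^i-e_l$ is proportional, as a function of $l$, to $M_t^i(l)/\pi_l$. The conditional law of $\omega^i$ is therefore proportional to $p_iW_i$, where

$$W_i(\omega)=\prod_{t=1}^{k-1}\frac{M_t^i(\omega_t)}{N_0\pi_{\omega_t}}.$$

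So the $i$th term in (11) may be replaced by $Q_i=\sum_\omega\dot p_iW_i\big/\sum_\omega p_iW_i$, and $|Q_i|\le N^C$.

We have $|M_t^i(l)-F_t(l)|\le1$. Outside $\mathcal E$, this gives $W_i(\omega)=1+\sum_t\xi_t(\omega_t)+O(\delta^2)$. Using $\sum_\omega\dot p_i(\omega)=0$ and (10), we obtain outside $\mathcal E$

$$\sum_iQ_i=\sum_t\sum_i\sum_\omega\dot p_i(\omega)\xi_t(\omega_t)+O(\delta^2).\tag{12}$$

*Step 4: cancellation of the linear term.* Regard $\xi_t$ as a function constant on classes. The innermost sum in (12) vanishes unless $\sigma_i\le t\le\tau$. In that case it equals $\varphi_t(y_i)$, where

$$\varphi_t=P_{k-1}\cdots P_{\tau+1}\dot P_\tau P_{\tau-1}\cdots P_t\,\xi_t.$$

Now $f(\varphi_t)=0$. Outside $\mathcal E$, (5) and (9) give $\|\varphi_t\|_1\le C\delta/N$. By (6) and goodness,

$$\Big|\sum_{i\in I_t}\varphi_t(y_i)\Big|=N|\nu_k^{I_t}(\varphi_t)|\le C\delta^2.$$

We have shown that $|\dot L|\le C\delta^2L+N^CL\,\mathbb P_z(\mathcal E\mid\text{data})$. The integral of the last term over the data is at most $N^C\mathbb P_z(\mathcal E)$, which is negligible uniformly in $\theta$. Gronwall's lemma completes the proof. ∎

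## 4. The law of one chain given the others

Let $\bar f(x)$ be the average of $f$ over the class of $x$, and let $\rho=\bar f/f$. Define

$$\Gamma(y,x)=\Phi\left(\frac{\sqrt m\,\{\rho(y)-\rho(x)\}}{\sqrt{1/f(x)+1/f(y)}}\right),\qquad b_N(y)=\int_\Omega\{\Gamma(y,x)f(y)-\Gamma(x,y)f(x)\}\,dx,$$

$$g=f+\frac{b_N}{Nh^s},\qquad v_N=\int_\Omega\frac{b_N^2}{f}.\tag{13}$$

The function $b_N$ is bounded uniformly in $N$ and has integral zero, so $g$ is a density.

We use two standard inequalities for the Kullback information $\mathrm{KL}$ relative to a product measure $\nu=\bigotimes_i\nu_i$. The first is tensorization (Boucheron *et al.*, 2013, ch. 4). If $Z$ has law $\mu$, then

$$\mathrm{KL}(\mu,\nu)\le\sum_i\mathbb E\,\mathrm{KL}(\mathcal L(Z_i\mid Z_j,\ j\ne i),\nu_i).\tag{14}$$

The second is Shearer's inequality (see Madiman & Tetali, 2010). If a random set $I$ contains each index with probability at most $p$, the marginals on $I$ satisfy

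$$\mathbb E\,\mathrm{KL}(\mu_I,\nu_I)\le p\,\mathrm{KL}(\mu,\nu).\tag{15}$$

We first show that the final population says almost nothing about a typical pair of counts in the last histogram.

**Lemma 2**

*The average over pairs $j\ne l$ of*

$$\mathbb E\,\big\|\mathcal L(H_{k-1}(j),H_{k-1}(l)\mid Y)-\mathrm{Poi}(N\pi_j)\otimes\mathrm{Poi}(N\pi_l)\big\|_{TV}$$

*tends to zero.*

*Proof.* Let $t\in\{k-1,k\}$ and $\mathbf H=(H_1,\dots,H_{t-1})$. Let $\hat X$ be obtained by applying $R_{H_{t-1}}$ to every coordinate of $X_{t-1}$. Freezing the kernels of all $N$ chains as in (7) shows that $\mathbb P(\mathbf H=G,\hat X\in\cdot)\le f^{\otimes N}$ for every $G$. So $\mathbb E\,\mathrm{KL}(\mathcal L(\hat X\mid\mathbf H),f^{\otimes N})$ is at most the entropy of $\mathbf H$, and hence at most $kK\log(N+1)$.

The population $X_t$ arises from $\hat X$ by keeping each coordinate with probability $\varepsilon$ and refreshing the others. Convexity and (15) give

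$$\mathbb E\,\mathrm{KL}(\mathcal L(X_t\mid\mathbf H),f^{\otimes N})\le\varepsilon kK\log(N+1)=o(K).$$

Let $\mathcal M$ be the multinomial law with parameters $N$ and $\pi$. The case $t=k-1$ gives $\mathrm{KL}(\mathcal L(H_{k-1}),\mathcal M)=o(K)$. The case $t=k$ shows that the mutual information of $H_{k-1}$ and $Y$ is $o(K)$. Their sum is $\mathbb E\,\mathrm{KL}(\mathcal L(H_{k-1}\mid Y),\mathcal M)$.

Now $\mathcal M$ is $\bigotimes_j\mathrm{Poi}(N\pi_j)$ conditioned on an event of probability at least $c/\sqrt N$. Replacing $\mathcal M$ by this product adds only $O(\log N)=o(K)$. Apply (15) to a uniformly chosen pair, with $p=2/K$, and then Pinsker's inequality. ∎

**Proposition 3**

*Uniformly in $i$,*

$$\mathbb E\,\mathrm{KL}(\mathcal L(Y^i\mid Y^j,\ j\ne i),\,g)=o(m^{-2}).$$

*Proof.* Take $i=1$ and write $Y^-=(Y^2,\dots,Y^N)$.

*Step 1: the effect of counting oneself.* For $r=r_{H_t^-}$, set

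$$J(x,y)=\min\Big\{\frac1{mf(x)},\,(r(y)-r(x))_+\Big\},\qquad a_t(y)=\int_{e(x)\ne e(y)}\{J(x,y)-J(y,x)\}\,f(dx).$$

Then $|a_t|\le C/m$ and $f(a_t)=0$. Suppose that the data are good and $t\ge2\ell$. When $x$ and $y$ lie in different classes, the density of $S_t(x,dy)$ relative to $f$ is $\min\{r(x),r(y)\}+J(x,y)$. Within a class, the density of accepted moves is symmetric in $x$ and $y$. Subtracting outflow from inflow, we find $fS_t=(1+a_t)f$. So, for any probability measure $\mu$,

$$\mu S_t-f=(\mu-f)(S_t-\Pi)+a_tf.\tag{16}$$

Give the measure $\beta\delta_x+\psi f$ the norm $|\beta|+\sup|\psi|$. By (2) and regularity, $S_t-\Pi$ multiplies this norm by at most $2\varepsilon$.

*Step 2: conditioning on the data.* Let $\mathcal F$ be generated by the data and the path of chain 1 up to time $2\ell$. Let $z^\circ$ agree with $z$ up to time $2\ell$ and equal $e_1$ afterwards. On good data, replace $L_z$ in (8) by the nearest point of the interval $[(1-C\delta^2)L_{z^\circ},(1+C\delta^2)L_{z^\circ}]$. On the other data, replace it by zero.

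There are at most $K^k$ sequences $z$. By proposition 2, the measure (8) changes by a negligible amount in total variation. Hence its conditional laws given $\mathcal F$ also change by a negligible amount in expectation.

Under the modified measure, given $\mathcal F$, the rest of the path is a Markov chain with kernels $S_t$, reweighted by a factor $1+O(\delta^2)$ that does not involve $x_k$. Without the weight, $\ell$ applications of (16) show that $x_{k-1}$ has an atom of mass at most $\varepsilon^\ell$ and otherwise the density $(1+O(1/m))f$. With the weight, the atom is at most $2\varepsilon^\ell$ and the density is $(1+O(\delta^2))f$. One more application of (16) gives

$$\mathbb E\,\big\|\mathcal L(Y^1\mid\mathcal F)-(1+a_{k-1}+w)f\big\|_{TV}=O(N^{-4}),\tag{17}$$

where the function $w$ is $\mathcal F$-measurable and $\sup|w|\le C\varepsilon\delta^2=o(1/m)$.

*Step 3: averaging the last histogram.* Now let $r=r_{H_{k-1}}$, which differs from $r_{H_{k-1}^-}$ by $O(1/m)$. At time $k-1$, the quantity $mf(x)J(x,y)$ lies between the indicators of

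$$\{r(y)-r(x)>C/m\}\quad\text{and}\quad\{r(y)-r(x)>-C/m\}.$$

For independent Poisson counts, $r(y)$ has mean $\rho(y)$ and variance $(1+O(h))/(mf(y))$. By the Berry–Esseen theorem, both events then have probability $\Gamma(y,x)+o(1)$, uniformly over $x,y$ in different classes. Lemma 2 therefore gives

$$m\,\mathbb E[a_{k-1}(y)\mid Y^-]-b_N(y)/f(y)\to0$$

in $L^1(\mathbb P\otimes f)$, and also in $L^2$ by boundedness. Averaging (17) given $Y^-$, we obtain a $Y^-$-measurable function $d$ such that

$$\mathbb E\,\|\mathcal L(Y^1\mid Y^-)-(1+d)g\|_{TV}=O(N^{-4}),\qquad \mathbb E\,g(d^2)=o(m^{-2}).\tag{18}$$

*Step 4: passing to the Kullback information.* By (8), given the data and its class sequence, chain 1 is a frozen chain conditioned on that sequence. From time $\sigma_1$ on, the frozen chain is stationary and independent of its past. It follows the prescribed classes with probability at least $(\alpha/2K)^k$. Hence the density of $\mathcal L(Y^1\mid Y^-)$ relative to $g$ is at most $N^k$.

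For $0\le u\le N^k$ and any real $d$,

$$u\log u-u+1\le\min\{(u-1)^2,\ k|u-1|\log N\}\le4d^2+2k|u-1-d|\log N.$$

The last inequality follows by distinguishing whether $|u-1|\le2|d|$. Integrating against $g$ and using (18) ends the proof. ∎

## 5. Convergence of the algorithm

It remains to check that the perturbation $b_N$ does not vanish. Let $\Omega_1$ be the set where $f$ is differentiable with $\nabla f\ne0$.

**Lemma 3**

*(i) $\liminf v_N\ge\frac14\int_{\Omega_1}(f-1)^2/f$, and this is positive unless $f$ is constant.*

*(ii) If $\nabla f\ne0$ almost everywhere, then $\int\varphi b_N\to\frac12\int\varphi(f-1)$ for every continuous $\varphi$.*

*(iii) If $Nh^{s+2}\to0$, then $b_N\to(f-1)/2$ uniformly, and $v_N\to\frac14(\int1/f-1)$.*

*Proof.* Since $\Gamma(x,y)+\Gamma(y,x)=1$,

$$b_N(y)=\int_\Omega\Gamma(y,x)\{f(x)+f(y)\}\,dx-1.\tag{19}$$

In case (iii), $\Gamma\to1/2$ uniformly because $\rho=1+O(h)$, and the claim follows.

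In general, let $x^*$ be the reflection of $x$ through the centre of its class, and put $Z(x)=\nabla\log f(x)\cdot(x^*-x)/(2h)$. By Rademacher's theorem, for almost every $x$,

$$\rho(x)-1=h\{Z(x)+o(1)\},\qquad \rho(x^*)-1=-h\{Z(x)+o(1)\}.$$

For fixed $\theta>0$, it follows that $\Gamma(y,x)+\Gamma(y^*,x^*)=1+o(1)$ wherever $|Z(y)-Z(x)|\ge\theta$, whatever the size of $h\sqrt m$.

The remaining part of $\Omega_1\times\Omega$ has a measure whose upper limit tends to zero with $\theta$. Indeed, the class averages of $\nabla\log f$ converge to $\nabla\log f$ almost everywhere. With the gradient replaced by its average, $Z(y)$ is affine on each class. If that average has norm at least $c$, then $Z(y)$ falls in a given interval of length $4\theta$ on a fraction at most $C\theta/c$ of the class.

By (19), we conclude that $b_N(y)+b_N(y^*)\to f(y)-1$ in measure on $\Omega_1$. The reflection preserves Lebesgue measure and moves points by $O(h)$. This gives (ii), and also

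$$v_N=\int_\Omega\frac{b_N(y)^2+b_N(y^*)^2}{2f(y)}\,dy+O(h)\ge\frac14\int_{\Omega_1}\frac{(f-1)^2}f+o(1).$$

If $f$ is not constant, $\Omega_1$ has positive measure. Since $\nabla f=0$ almost everywhere on $\{f=1\}$, the last integral is then positive. ∎

We now return to the algorithm of section 1.

**Theorem 1**

*Let $f$ be Lipschitz, assume (1), and define $g$ and $v_N$ by (13). For a sufficiently large constant $C$, suppose that either*

- *the initial law is arbitrary and $n\ge C\log N$, or*
- *the chains start i.i.d. from a fixed density $p^0\ge a_0f$, with $a_0>0$, and $n\ge\log_2\log N+C$.*

*Then the following hold as $N\to\infty$, uniformly in $n$.*

*(i) There is a law $\tilde\mu$ with $\|\mathcal L(X_n)-\tilde\mu\|_{TV}=O(N^{-2})$ and $\mathrm{KL}(\tilde\mu,g^{\otimes N})=o(1/(Nh^{2s}))$.*

*(ii) For every chain, $\|\mathcal L(X_n^i)-g\|_{TV}=o(1/(Nh^s))$.*

*(iii) If $f$ is not constant, then*

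$$\|\mathcal L(X_n)-f^{\otimes N}\|_{TV}=2\Phi\left(\frac12\sqrt{\frac{v_N}{Nh^{2s}}}\right)-1+o(1).\tag{20}$$

*This distance tends to 0 if and only if $Nh^{2s}\to\infty$, and to 1 if and only if $Nh^{2s}\to0$.*

The theorem covers the stationary law of the population, which may be taken as initial law. By proposition 1(iii), the time $\log_2\log N+C$ is optimal up to the additive constant whenever $p^0\ne f$.

*Proof.* Start the truncated algorithm from $X_{n-k}$. By proposition 1, it can be coupled to agree with the true algorithm up to time $n$ with probability $1-O(N^{-2})$. Let $\tilde\mu$ be its final law conditionally on (4). This law is within $O(N^{-2})$ of $\mathcal L(X_n)$, and it is a mixture of the laws studied in sections 3 and 4.

Proposition 3, (14) and convexity give $\mathrm{KL}(\tilde\mu,g^{\otimes N})=o(N/m^2)$. Since $N/m^2=1/(Nh^{2s})$, this is (i). Proposition 3, convexity and Pinsker's inequality give (ii).

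For (iii), we may pass to a subsequence along which $Nv_N/m^2\to\kappa^2\in[0,\infty]$. By lemma 3, $c\le v_N\le C$. Put $\beta=b_N/f$, which is bounded and satisfies $f(\beta)=0$ and $f(\beta^2)=v_N$.

Suppose that $\kappa<\infty$. By (i), $\|\mathcal L(X_n)-g^{\otimes N}\|_{TV}\to0$. Under $f^{\otimes N}$, the log-likelihood ratio $\Lambda=\sum_i\log\{1+\beta(x_i)/m\}$ converges in law to $\mathcal N(-\kappa^2/2,\kappa^2)$. Therefore

$$\|g^{\otimes N}-f^{\otimes N}\|_{TV}=\mathbb E(1-e^\Lambda)_+\to2\Phi(\kappa/2)-1.$$

Suppose that $\kappa=\infty$. The sum $\sum_i\beta(x_i)$ has mean 0 under $f^{\otimes N}$ and mean $Nv_N/m$ under $g^{\otimes N}$. Let $E$ be the event that it is at most $Nv_N/(2m)$. Hoeffding's inequality bounds both $f^{\otimes N}(E^c)$ and $g^{\otimes N}(E)$ by $\exp(-cN/m^2)$. By the entropy inequality and (i),

$$\tilde\mu(E)\le\frac{\mathrm{KL}(\tilde\mu,g^{\otimes N})+\log2}{cN/m^2}\to0.$$

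The distance thus tends to 1, which is (20) in this case. ∎

## 6. Implementation and an example

### 6.1. Choice of the class width

The usual width for a histogram is of order $N^{-1/(s+2)}$. With this choice, $Nh^{2s}$ is of order $N^{(2-s)/(2+s)}$. For a non-constant target as in theorem 1, the distance (20) tends to 0 in dimension 1, stays away from 0 and 1 in dimension 2, and tends to 1 in every higher dimension. From dimension 2 on, a user who wants an i.i.d. sample must therefore choose wider classes than for density estimation.

If $\nabla f\ne0$ almost everywhere, theorem 1(ii) and lemma 3(ii) give, for continuous $\varphi$,

$$\mathbb E\sum_{i=1}^N\varphi(X_n^i)=N\int\varphi f+\frac K2\left(\int\varphi f-\int\varphi\right)+o(K).$$

To first order, the algorithm removes half a chain from each class and redistributes these $K/2$ chains according to $f$. This displacement reaches the size of the sampling error when $K$ is of order $\sqrt N$.

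### 6.2. A simple example

Take $s=1$ and $K\sim t\sqrt N$. Lemma 3(iii) applies, and the distance (20) tends to

$$2\Phi\left(\frac t4\sqrt{\int_0^1\frac{dx}{f(x)}-1}\right)-1.$$

For $f(x)=x+1/2$ the integral is $\log3$, and the limit is about $0.06$ when $t=1$. The integral is large when $f$ has wide regions of low density, as between well separated modes. Such targets need fewer classes for the same accuracy.

## 7. Conclusion

For positive, non-constant Lipschitz targets on a cube, and within the range (1), chains that keep proposing from their own histogram yield an asymptotically exact i.i.d. sample precisely when the number of classes is $o(\sqrt N)$. At the threshold they are still asymptotically i.i.d., but from the explicit density $g$.

Our proof uses the lower bound on $f$, and does not cover targets that vanish or have unbounded support. It also does not locate the threshold for the uniform target, for which $b_N=0$. Since $b_N$ comes from each chain counting itself, it would be of interest to know how far the threshold moves when the chains are still updated simultaneously but each omits its own position.

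## References

Boucheron, S., Lugosi, G. & Massart, P. (2013). *Concentration inequalities*. Oxford University Press, Oxford.

Chauveau, D. & Vandekerkhove, P. (2002). Improving convergence of the Hastings–Metropolis algorithm with an adaptive proposal. *Scand. J. Statist.* **29**, 13–29.

Chok, J., Lee, M. W., Paulin, D. & Vasil, G. M. (2025). Divide, interact, sample: the two-system paradigm. arXiv:2509.09162.

Clarté, G., Diez, A. & Feydy, J. (2022). Collective proposal distributions for nonlinear MCMC samplers: mean-field theory and fast implementation. *Electron. J. Statist.* **16**; arXiv:1909.08988.

Hastings, W. K. (1970). Monte Carlo sampling methods using Markov chains and their applications. *Biometrika* **57**, 97–109.

Holden, L. (1998). Geometric convergence of the Metropolis–Hastings simulation algorithm. *Statist. Probab. Lett.* **39**, 371–377.

Lacker, D. (2023). Hierarchies, entropy, and quantitative propagation of chaos for mean field diffusions. *Probab. Math. Phys.* **4**, 377–432.

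Madiman, M. & Tetali, P. (2010). Information inequalities for joint distributions, with interpretations and applications. *IEEE Trans. Inform. Theory* **56**, 2699–2713.

Mengersen, K. L. & Tweedie, R. L. (1996). Rates of convergence of the Hastings and Metropolis algorithms. *Ann. Statist.* **24**, 101–121.

Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* **43**, 309–318.

Sprungk, B., Weissmann, S. & Zech, J. (2023). Metropolis-adjusted interacting particle sampling. arXiv:2312.13889.

Vuckovic, J. (2022). Nonlinear MCMC for Bayesian machine learning. arXiv:2202.05621.

Vuckovic, J. (2026). Propagation of chaos for nonlinear Markov chains. arXiv:2602.07537.

Warnes, G. R. (2001). The normal kernel coupler: an adaptive Markov chain Monte Carlo method for efficiently sampling from multi-modal distributions. Technical report, Department of Statistics, University of Washington.
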